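# A Coupling Proof of the Discrepancy Theorem for Propensity Straight-Through Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the discrepancy theorem of Vilar and Saiz for the propensity straight-through (PST) estimator. The exact and PST sensitivities average the same downstream gradient at different places: the first at a uniformly random point of each jump, the second at the sampled next state. Bounding the distance between these two points gives a single inequality that contains exactness for affine observables, the quadratic curvature bound, the small-jump covariance formula, and the system-size estimate. The proof uses no Taylor expansion, requires less smoothness, and gives a smaller bound, which is asymptotically attained by a birth–death step.

## Introduction

Stochastic reaction networks evolve by discrete events, and the Gillespie algorithm samples these events exactly (1). Fitting such a network by gradient descent requires a derivative through each choice of reaction, which the sampled path does not provide. The PST estimator of Vilar and Saiz (2), a straight-through rule (3), keeps the sampled next state and assigns it the derivative of its conditional mean.

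The main theoretical result of Ref. (2) describes the error of this rule at one reaction. The error has a closed form, vanishes for affine downstream values, and is bounded by the downstream curvature times a quadratic expression in the jump sizes. For small jumps, its leading term is determined by the sensitivity of the jump covariance. The original proof, the only one of the full statement known to us, has two parts. The first splits the error into two remainders, represents each by Hessian integrals, and bounds them separately. The second starts again from Taylor expansions of the value and its gradient to identify the covariance term.

We show that one comparison of two random points replaces both parts. A finite difference is the mean of a directional derivative at a random point of the jump. The error is therefore a mean difference between two values of the same gradient, and a Lipschitz condition controls it directly.

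The ingredients have precedents. The closest is in Ref. (2) itself, whose Eqs. (S52)–(S53) read the error in a two-channel example as a mismatch between two averages. That reading is presented there as particular to the example, and our proof extends it to every network. Straight-through estimation was identified as a first-order approximation for binary variables by Tokui and Sato (4) and for categorical variables by Liu et al. (5), and Wang and Bui recast this view as numerical integration (6). The categorical representation of Ref. (5) leads to a different bound under a stronger curvature assumption (SI Appendix, Section S2). Shekhovtsov and Yanush analyzed the binary estimator under Lipschitz conditions on the derivatives (7). He and Wu bound the bias of related estimators by cancelling a Taylor polynomial (8), a classical device whose role is played below by the matrix $\mathbf A$. Comparing a function with its average through a mean distance is the argument behind Ostrowski's inequality (9).

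## Results

### Exact and PST contributions at one reaction

We work in the setting of Ref. (2). From a fixed nonabsorbing state $\mathbf x$, channel $j=1,\dots,M$ fires with probability $\pi_j(\boldsymbol\theta)$, differentiable in $\boldsymbol\theta$, and produces a fixed jump $\boldsymbol\nu_j\in\mathbb R^N$. The selected channel is $J$ and the next state is $\mathbf x^+=\mathbf x+\boldsymbol\nu_J$. The continuation value $V$ is the expected downstream objective, extended off the lattice so that $\nabla V$ is the state derivative used in the backward pass. Explicit dependence of $V$ on $\boldsymbol\theta$ contributes a separate term and, as in Ref. (2), is held fixed.

The exact contribution is the derivative of $\mathbb E\,V(\mathbf x^+)$. PST instead applies the chain rule as though $\mathbf x^+$ had the Jacobian $\sum_j\boldsymbol\nu_j(\nabla_{\boldsymbol\theta}\pi_j)^{\mathsf T}$ of its mean. The exact and expected PST contributions are thus

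$$
\mathbf g_{\rm exact}=\sum_j V(\mathbf x+\boldsymbol\nu_j)\,\nabla_{\boldsymbol\theta}\pi_j,
\qquad
\mathbf g_{\rm PST}=\sum_j \boldsymbol\nu_j^{\mathsf T}\,\mathbb E[\nabla V(\mathbf x^+)]\,\nabla_{\boldsymbol\theta}\pi_j .
\tag{1}
$$

Subtracting and using $\sum_j\nabla_{\boldsymbol\theta}\pi_j=\mathbf 0$ gives

$$
\mathbf g_{\rm exact}-\mathbf g_{\rm PST}=\sum_j d_j\,\nabla_{\boldsymbol\theta}\pi_j,
\qquad
d_j=V(\mathbf x+\boldsymbol\nu_j)-V(\mathbf x)-\boldsymbol\nu_j^{\mathsf T}\,\mathbb E[\nabla V(\mathbf x^+)].
\tag{2}
$$

This is the closed form in Eq. (S26) of Ref. (2), obtained in the same way. The simplification lies in what follows.

### A single inequality for the discrepancy

Let $\bar{\boldsymbol\nu}$ and $\mathbf C$ be the mean and covariance matrix of $\boldsymbol\nu_J$, and set

$$
B=\sum_j\|\nabla_{\boldsymbol\theta}\pi_j\|\,\|\boldsymbol\nu_j\|\,L_j,
\qquad
L_j=\tfrac12\|\boldsymbol\nu_j\|+\sum_{\ell\ne j}\pi_\ell\|\boldsymbol\nu_\ell\| .
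$$

*Suppose that $V$ is differentiable at every point of the jump segments $[\mathbf x,\mathbf x+\boldsymbol\nu_j]$. Let $\mathbf A$ be a fixed symmetric matrix such that $\mathbf G(\mathbf z)=\nabla V(\mathbf z)-\mathbf A\mathbf z$ is $H$-Lipschitz on each segment. Then*

$$
\Big\|\,\mathbf g_{\rm exact}-\mathbf g_{\rm PST}-\tfrac12\nabla_{\boldsymbol\theta}\operatorname{tr}(\mathbf A\mathbf C)\Big\|\le HB .
\tag{3}
$$

To prove this, take $U$ uniform on $[0,1]$ and independent of $J$, and put $\mathbf y_j=\mathbf x+U\boldsymbol\nu_j$. The fundamental theorem of calculus gives $V(\mathbf x+\boldsymbol\nu_j)-V(\mathbf x)=\boldsymbol\nu_j^{\mathsf T}\mathbb E[\nabla V(\mathbf y_j)]$, so

$$
\begin{aligned}
d_j&=\boldsymbol\nu_j^{\mathsf T}\,\mathbb E\big[\nabla V(\mathbf y_j)-\nabla V(\mathbf x^+)\big]\\
&=\boldsymbol\nu_j^{\mathsf T}\mathbf A\big(\tfrac12\boldsymbol\nu_j-\bar{\boldsymbol\nu}\big)
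+\boldsymbol\nu_j^{\mathsf T}\,\mathbb E\big[\mathbf G(\mathbf y_j)-\mathbf G(\mathbf x^+)\big].
\end{aligned}
\tag{4}
$$

Summed against $\nabla_{\boldsymbol\theta}\pi_j$, the first term is half the gradient of $\operatorname{tr}(\mathbf A\mathbf C)=\sum_j\pi_j\boldsymbol\nu_j^{\mathsf T}\mathbf A\boldsymbol\nu_j-\bar{\boldsymbol\nu}^{\mathsf T}\mathbf A\bar{\boldsymbol\nu}$.

For the second term, join $\mathbf y_j$ to $\mathbf x^+$ along the jump segments. If $J=j$, the direct path has length $(1-U)\|\boldsymbol\nu_j\|$. Otherwise, the path through $\mathbf x$ has length $U\|\boldsymbol\nu_j\|+\|\boldsymbol\nu_J\|$. The mean length is $L_j$, so the second term is at most $H\|\boldsymbol\nu_j\|L_j$ in absolute value. Summing in Eq. (2) proves Eq. (3). ∎

### Exactness, curvature, and scaling as special cases

By the mean value inequality, the Lipschitz hypothesis holds whenever $\|\nabla^2V-\mathbf A\|\le H$ on the jump segments. Each remaining part of the theorem is now a choice of $\mathbf A$ and $H$.

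**Affine values.** Suppose $V$ agrees with one affine function near the post-reaction states. Equation (1) is unchanged if $V$ is replaced by that function, and $\mathbf A=\mathbf 0$, $H=0$ gives $\mathbf g_{\rm exact}=\mathbf g_{\rm PST}$. The coordinate functions give exactness for the one-step conditional mean.

**Bounded curvature.** If $\|\nabla^2V\|\le H$ on the jump segments, then $\mathbf A=\mathbf 0$ gives

$$
\|\mathbf g_{\rm exact}-\mathbf g_{\rm PST}\|\le
\sum_j\|\nabla_{\boldsymbol\theta}\pi_j\|\Big[\frac H2\|\boldsymbol\nu_j\|^2+H\|\boldsymbol\nu_j\|\sum_{\ell\ne j}\pi_\ell\|\boldsymbol\nu_\ell\|\Big].
\tag{5}
$$

This implies Eq. (S35) of Ref. (2), whose right side also includes the nonnegative terms $\ell=j$.

**Small jumps.** Let $\boldsymbol\nu_j=\varepsilon\mathbf s_j$, with $V$ and the $\pi_j$ independent of $\varepsilon$. Then $B=O(\varepsilon^2)$ and $\mathbf C=\varepsilon^2\operatorname{Cov}(\mathbf s_J)$. If $V$ is $C^3$ near $\mathbf x$, the choice $\mathbf A=\nabla^2V(\mathbf x)$ allows $H=O(\varepsilon)$. For each parameter $\theta_r$, therefore,

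$$
g_{{\rm exact},r}-g_{{\rm PST},r}
=\frac{\varepsilon^2}{2}\operatorname{tr}\!\Big(\nabla^2V(\mathbf x)\,\frac{\partial}{\partial\theta_r}\operatorname{Cov}(\mathbf s_J)\Big)+O(\varepsilon^3).
\tag{6}
$$

This is Eq. (S75) of Ref. (2), with the remainder now bounded explicitly by $HB$. If $V$ is only $C^2$, then $H=o(1)$ and the remainder is $o(\varepsilon^2)$. If $V$ is quadratic, then $H=0$ and the formula is exact at every jump size.

**Large systems.** Let $V(\mathbf z)=\Omega\,v(\mathbf z/\Omega)$, with a fixed set of jumps and with $\nabla^2v$ and the $\nabla_{\boldsymbol\theta}\pi_j$ bounded uniformly in the system size $\Omega$. Equation (5) applies with $H=O(\Omega^{-1})$. The discrepancy is thus $O(\Omega^{-1})$, which is Eq. (S78) of Ref. (2).

## Discussion

We have obtained the full local discrepancy theorem from one identity and one mean path length. The original argument is also elementary, but it compares the exact and PST terms separately with $\nabla V(\mathbf x)$. This creates two remainders, each of which is treated once for the bound and again for the expansion (Eqs. (S27)–(S35) and (S69)–(S75) of Ref. (2)). Equation (4) compares the two terms with each other. There is then one error term, estimated once, and the bound and the expansion are the same statement.

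The direct comparison also explains the smaller bound. When the sampled channel is the one being differentiated, both points lie on the same segment and no detour through $\mathbf x$ is needed. With this detour removed, neither coefficient in Eq. (5) can be lowered on its own (SI Appendix, Section S1).

Like the original theorem, Eq. (3) applies at each reaction of a trajectory, with later reactions, waiting times, and readouts included in $V$. It makes no assertion about how the local errors accumulate.

## Materials and Methods

Vector norms are Euclidean, matrix norms are operator norms, and $\nabla$ without a subscript acts on the state.

Two facts from calculus are used. The first is $f(1)-f(0)=\int_0^1f'(t)\,dt$ for continuously differentiable $f$. It is applied to $f(t)=V(\mathbf x+t\boldsymbol\nu_j)$, whose derivative is continuous by the Lipschitz hypothesis. The second is the mean value inequality: a differentiable curve with speed at most $c$ is $c$-Lipschitz. It is applied to $t\mapsto\mathbf G(\mathbf x+t\boldsymbol\nu_j)$, whose velocity is $(\nabla^2V-\mathbf A)\boldsymbol\nu_j$ when $V$ is twice differentiable.

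## SI Appendix

The proof above does not depend on either of the following sections.

### S1. Worked birth–death example

Take one species, jumps $+1$ and $-1$ with probabilities $\theta$ and $1-\theta$, and $V(z)=Hz^2/2$ with $H>0$. Equation (1) gives

$$
g_{\rm exact}=2Hx,\qquad g_{\rm PST}=2H(x+2\theta-1),\qquad g_{\rm exact}-g_{\rm PST}=2H(1-2\theta).
$$

The jump variance is $C=4\theta(1-\theta)$, so the discrepancy equals $\tfrac12H\,dC/d\theta$, as Eq. (3) requires for a quadratic value.

The right side of Eq. (5) is $2H$, whereas the bound of Ref. (2) is $3H$. The discrepancy tends to $2H$ as $\theta\to0$. Lowering either coefficient in Eq. (5) while keeping the other would therefore make the inequality false for small $\theta$.

### S2. Relation to the pairwise first-order representation

Liu et al. (5) compare pairs of outcomes. With $\mathbf z_j=\mathbf x+\boldsymbol\nu_j$, their representation corresponds to

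$$
\mathbf g_{\rm exact}-\mathbf g_{\rm PST}
=\sum_{j,\ell}\pi_\ell\big[V(\mathbf z_j)-V(\mathbf z_\ell)-(\mathbf z_j-\mathbf z_\ell)^{\mathsf T}\nabla V(\mathbf z_\ell)\big]\nabla_{\boldsymbol\theta}\pi_j ,
$$

which follows from Eq. (1) because terms in the bracket that do not depend on $j$ drop out. Taylor's theorem then gives the bound

$$
\frac H2\sum_{j,\ell}\pi_\ell\,\|\nabla_{\boldsymbol\theta}\pi_j\|\,\|\boldsymbol\nu_j-\boldsymbol\nu_\ell\|^2 .
$$

This short route does not recover the theorem of Ref. (2). It requires a Hessian bound on the chords $[\mathbf z_j,\mathbf z_\ell]$, which in general leave the jump segments. Even under a global Hessian bound, it can be weaker by an arbitrarily large factor. For scalar jumps $1,-1,n$ with $n\ge2$ and probabilities $\theta,\tfrac12-\theta,\tfrac12$, the pairwise bound is at least $Hn^2/2$. The bound of Ref. (2) is $H(n+2)$, and Eq. (5) gives $H(n+\tfrac32)$.
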